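\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Dt}{\Delta t}
\newcommand{\eps}{\epsilon}
\newcommand{\sg}{\hat\sigma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\title{Width Bounds for Long Expressive Memory\\ on the Slow Time Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long Expressive Memory (LEM) approximates two-scale dynamical systems, over a fixed number of steps, with a size that does not depend on the scale ratio $\tau$. We study the $1/\tau$ steps that slow variables need in order to move. We consider Lipschitz systems with $p$ slow variables and a total of $r$ fast variables and inputs, under worst-case inputs and in exact arithmetic. Suppose that the fast dynamics contracts and that the weights are bounded by a sufficiently large power of $1/\eps$. Up to logarithms, the optimal width for tracking the full state to accuracy $\eps$ is then $\eps^{-(p+r)/2}$ for fixed small $\tau$, and $\eps^{-\min\{r,(p+r)/2\}}$ for $\tau\le\eps^{4p+6}$. Scale separation can thus remove the slow variables from the exponent. It cannot remove the fast ones. For all $\tau\le\eps^{r/8}$, width of order $\eps^{-r/8}$ is necessary, even with arbitrary real weights, an arbitrary decoder, and only the final slow state to report. The proof combines the Borsuk--Ulam theorem with a counting argument that is independent of the sequence length. Finally, if the fast dynamics is merely non-expanding, the worst-case width at fixed accuracy grows as $\exp(\Theta(\tau^{-1/2}))$.
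\end{abstract}

\section{Introduction}
Many sequences in science and engineering are produced by systems in which some variables react at once to an input while others drift over thousands of steps. A recurrent model of such a system has to keep pace with the former and accumulate their effect on the latter. \citet{lem} designed \emph{Long Expressive Memory} (LEM) for this purpose. One of their guarantees is that LEM approximates a two-scale system with a number of neurons that is independent of the ratio $\tau$ between the scales. It concerns a fixed number $N$ of steps, and its proof approximates the underlying maps to an accuracy that is exponentially small in $N$. A slow variable, however, needs $N\approx1/\tau$ steps to move.

Existing theory suggests two opposite outcomes for such long sequences. Errors accumulate, so that more steps might require more neurons. On the other hand, a recurrent network can exchange neurons for time: if it receives a single input and is then left to run, a fixed width suffices to approximate any continuous function \citep{abadie,huang}. For the same reason the usual capacity bounds grow with $N$ \citep{koiran}, and the lower bounds derived from them become empty as $N\to\infty$.

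This leaves open \emph{how many neurons are needed to follow a driven fast-slow system on its slow time scale, and whether scale separation raises or lowers that number.}

Our starting point is that the exchange of neurons for time applies only to quantities that stay nearly constant while the network computes. A function of the slow variables can be evaluated gradually. A function of the fast variables and the inputs has a new argument at every step, and a small state cannot keep many arguments waiting. With $p$ slow variables, and $r$ fast variables and inputs in total, we obtain the following results for Lipschitz systems, worst-case inputs and exact arithmetic (Section~\ref{sec:rig}).
\begin{itemize}
\item For contracting fast dynamics and $\tau\le\eps^{4p+6}$, we construct a LEM of width $O(p\,\eps^{-r})$ that tracks the full state to accuracy $\eps$ for $1/\tau$ steps.
\item For the same task with polynomially bounded weights, we determine the optimal exponent of $1/\eps$. It is $(p+r)/2$ for fixed small $\tau$, and $\min\{r,(p+r)/2\}$ for $\tau\le\eps^{4p+6}$.
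\item We prove a lower bound of order $\eps^{-r/8}$, uniformly over $\tau\le\eps^{r/8}$, with no restriction on the weights or the decoder and with only the final slow state requested.
\item We show that contraction cannot be dropped. For non-expanding fast dynamics, the worst-case width at fixed accuracy is $\exp(\Theta(\tau^{-1/2}))$.
\end{itemize}
Section~\ref{sec:model} fixes the setting, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material ({\bf SM}).

\section{Long Expressive Memory on the Slow Time Scale}
\label{sec:model}
A LEM of \emph{width} $d$ has hidden states $y_n,z_n\in\R^d$, with $y_0=z_0=0$, and processes inputs $u_n\in\R^m$ by
\begin{equation}
\label{eq:lem}
\begin{aligned}
\Dt_n&=\Dt\,\sg(W_1y_{n-1}+V_1u_n+b_1),\qquad
\overline{\Dt}_n=\Dt\,\sg(W_2y_{n-1}+V_2u_n+b_2),\\
z_n&=(1-\Dt_n)\odot z_{n-1}+\Dt_n\odot\tanh(W_zy_{n-1}+V_zu_n+b_z),\\
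y_n&=(1-\overline{\Dt}_n)\odot y_{n-1}+\overline{\Dt}_n\odot\tanh(W_yz_n+V_yu_n+b_y).
\end{aligned}
\end{equation}
Here $\sg(x)=(1+\tanh(x/2))/2$, the product $\odot$ is componentwise, and the output is $\cW y_n$. We call the LEM \emph{$B$-bounded} if $0<\Dt\le1$ and all entries of $W_{1,2,y,z}$, $V_{1,2,y,z}$, $b_{y,z}$ and $\cW$ lie in $[-B,B]$. The gate biases $b_1,b_2$ set the time scales and are left unrestricted.

Our targets have $q$ fast variables $\phi$, $p$ slow variables $\psi$ and inputs $u_n\in[-1,1]^m$, where $p,q,m\ge1$. For $0<\tau\le1/2$ and $\phi_0=0$, $\psi_0=0$, they evolve by
\begin{equation}
\label{eq:sys}
\phi_n=f(\phi_{n-1},\psi_{n-1},u_n),\qquad
\psi_n=\psi_{n-1}+\tau g(\phi_{n-1},\psi_{n-1},u_n),\qquad 1\le n\le N:=\lfloor1/\tau\rfloor .
\end{equation}
Write $|\cdot|$ for the maximum norm. The class $\cS_\rho$ consists of all maps $(f,g):[-1,1]^{q+p+m}\to[-1,1]^{q+p}$ with
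\begin{align*}
|f(\phi,\psi,u)-f(\phi',\psi',u')|&\le\rho|\phi-\phi'|+|\psi-\psi'|+|u-u'|,\\
|g(\phi,\psi,u)-g(\phi',\psi',u')|&\le|\phi-\phi'|+|\psi-\psi'|+|u-u'|.
\end{align*}
The fast dynamics is \emph{contracting} if $\rho<1$ and \emph{non-expanding} if $\rho=1$. We set
\[
r=q+m,\qquad s=p+r .
\]
Proposition 4.5 of \citet{lem} is written for the update $\psi_n=\tau g$, which keeps $\psi_n$ of order $\tau$. We use the incremental form \eqref{eq:sys}, in which $\psi$ travels a distance of order one. It is also the form of the slow update in their treatment of heterogeneous multiscale methods.

A LEM \emph{tracks} \eqref{eq:sys} to accuracy $\eps$ if $|\cW y_n-(\phi_n,\psi_n)|\le\eps$ for all $n\le N$ and all input sequences. Let $\cD(\eps,\tau,B)$ be the least $d$ such that every system in $\cS_\rho$ is tracked to accuracy $\eps$ by a $B$-bounded LEM of width $d$. A LEM can always be padded with unused units.

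Unless stated otherwise, $c,C$ and implied constants are positive and depend only on $p,q,m,\rho$. A quantity is ``small'' if it lies below such a constant.

\section{Related Work}
\label{sec:related}
The closest result is Proposition 4.5 of \citet{lem}, described above. Like its proof, our constructions place $\tau$ in a gate bias. That stability of the target allows approximation over long horizons is well known; see \citet{hanson}. \citet{pan} obtain metric-entropy-optimal rates for fading-memory systems. These rates count bits, and so do not constrain networks with real weights.

The exchange of width for time goes back to the storage of infinite sequences in real weights \citep{siegelmann} and to bit extraction \citep{bartlett}. \citet{abadie} approximate every continuous function on an interval by one fixed ReLU recurrence, and \citet{huang} find the sharp rates in time for H\"older balls in any dimension. In both works the input arrives once. Our treatment of the slow variables adapts this idea to a moving argument inside a feedback loop. It lets slowly updated units act as weights, as in \citet{schmidhuber}, and uses a sampling argument in the style of \citet{barron}. For feedforward ReLU networks of sufficient depth, the width $\eps^{-s/2}$ in dimension $s$ is known \citep{shen}. A LEM step offers only two tanh layers, and we reach this width through a pseudo-polar frequency grid \citep[see][]{averbuch}.

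\citet{karpinski} introduced the theory of \citet{khovanskii} into capacity bounds for sigmoidal networks, and \citet{koiran} treated recurrent networks. The Borsuk--Ulam theorem is the classical tool against continuous bottlenecks \citep{devore}, and \citet{wagstaff} applied it to networks on sets. Neither tool alone gives Proposition~\ref{prop:stream}. Capacity grows with $N$, while a bottleneck argument cannot force more than the $p+q$ states of \eqref{eq:sys} itself. We know of no earlier width lower bound that is uniform in $N$ and allows real weights, for a target with a low-dimensional state and an output that depends only weakly on each input.

\section{Rigorous Analysis of the Width}
\label{sec:rig}
\paragraph{Upper bounds for contracting fast dynamics.}
The first proposition, proved in {\bf SM}\S\ref{app:upper}, gives one bound for all $\tau$ and another for well separated scales.
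\begin{proposition}
\label{prop:upper}
Let $0<\rho<1$ and let $\eps$ be small. Every system in $\cS_\rho$ is tracked to accuracy $\eps$ by an $\eps^{-C}$-bounded LEM of width at most
\begin{enumerate}
\item[(a)] $C\eps^{-(p+r)/2}\log(1/\eps)$, for every $\tau\le1/2$;
\item[(b)] $C_1\,p\,\eps^{-r}$, for every $\tau\le\eps^{4p+6}$, where $C_1$ depends only on $r$ and $\rho$.
\end{enumerate}
In each case the LEM depends on $\tau$ only through gate biases equal to $\sg^{-1}(\tau)$.
\end{proposition}
In (b), the hidden state holds a table of $f$ and $g$ over the fast variables and inputs, for the current value of $\psi$. A sub-network refreshes this table at a rate between $\tau$ and $1$. The LEM thus uses three time scales to approximate a system that has two.

\paragraph{Matching lower bounds.}
The smaller of the two widths is optimal up to logarithms, as we prove in {\bf SM}\S\ref{app:lower}.
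\begin{proposition}
\label{prop:lower}
Let $0<\rho<1$, $B\ge2$ and $\tau\le1/(4(p+q+1))$, and let $\eps$ be small. With $\Lambda=\log(B/\eps)$,
\begin{equation}
\label{eq:lower}
\cD(\eps,\tau,B)\ge c\min\left\{\frac{\eps^{-r}}{\Lambda},\frac{\eps^{-(p+r)/2}}{\sqrt\Lambda}\right\}
\qquad\text{and}\qquad
\cD(\eps,\tau,B)\ge c\sqrt{\frac{\tau}{\Lambda}}\;\eps^{-(p+r)/2}.
\end{equation}
\end{proposition}
Consequently, if $\eps^{-C}\le B\le\exp(\eps^{-o(1)})$, then as $\eps\to0$,
\begin{equation}
\label{eq:law}
\frac{\log\cD(\eps,\tau,B)}{\log(1/\eps)}\longrightarrow
\begin{cases}
(p+r)/2&\text{for fixed small }\tau,\\
\min\{r,(p+r)/2\}&\text{uniformly over }\tau\le\eps^{4p+6}.
\end{cases}
\end{equation}
Scale separation therefore lowers the exponent exactly when $p>r$, although it makes the sequences longer. In that case some polynomial separation is necessary: by \eqref{eq:lower}, width $O(\eps^{-r})$ requires $\tau\le C\Lambda\eps^{p-r}$.

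\paragraph{A lower bound for arbitrary weights and decoders.}
Proposition~\ref{prop:lower} relies on bounded weights and on the obligation to report $\phi_n$ at once. In the two-scale system of \citet{lem}, the output depends on the slow state alone. A network might then postpone its work and use the long horizon to extract as much information from its weights as it needs. The next proposition, proved in {\bf SM}\S\ref{app:stream}, shows that the exponent nevertheless remains proportional to $r$.
\begin{proposition}
\label{prop:stream}
Let $0<\rho<1$ and let $\eps$ be small. There is a system in $\cS_\rho$ with the following property for every $\tau\le\eps^{r/8}$. Suppose that a LEM of width $d$, with arbitrary real parameters, and an arbitrary function $\Psi$ satisfy
\[
|\Psi(y_N,z_N)-\psi_N|\le\eps\qquad\text{for all input sequences.}
\]
Then $d\ge c\,\eps^{-r/8}$. Both the LEM and $\Psi$ may depend on $\tau$.
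\end{proposition}
In the hard system, $\psi$ accumulates a Lipschitz function made of $\eps^{-r}$ bumps with suitable signs. We show that from \emph{every} hidden state there are two input words of length $O(d)$ that lead to exactly the same hidden state, but give appreciably different increments of $\psi$. The Borsuk--Ulam theorem supplies many such collisions, and a count over $O(d)$ steps shows that no parameters make all of them harmless. Since the collisions are exact, they can be concatenated over any horizon.

\paragraph{Failure of scale independence without contraction.}
The last proposition, proved in {\bf SM}\S\ref{app:neutral}, treats the boundary case $\rho=1$.
\begin{proposition}
\label{prop:neutral}
For $\eps\le1/4$, every system in $\cS_1$ is tracked to accuracy $\eps$ by a LEM of width at most $\eps^{-s}\exp(C\tau^{-1/2})$. Conversely, there is one system in $\cS_1$ such that, for all small $\tau$, every LEM with arbitrary real parameters and $|\cW y_N-\psi_N|\le1/4$ for all inputs has width at least $\exp(c\,\tau^{-1/2})$.
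\end{proposition}

\section{Discussion}
\label{sec:disc}
For contracting fast dynamics, the scale independence of LEM extends to the slow time scale and can be strengthened: well separated scales cap the exponent at $r$, whatever the number of slow variables. For full-state tracking with polynomial weights, \eqref{eq:law} gives the exact extent of this improvement. For the slow output with arbitrary weights and small enough $\tau$, we have located the exponent only between $r/8$ and $\min\{r,(p+r)/2\}$. Its exact value is open, as is the shape of the transition in $\tau$ between the two cases of \eqref{eq:law}.

These results concern expressivity, and we make no claim about training. The network of Proposition~\ref{prop:upper}(b) is very sensitive to some of its parameters. For $p>r$, high precision is unavoidable. The proof of Proposition~\ref{prop:lower} exhibits $\exp(c\eps^{-(p+r)})$ systems that need different networks, so that $b$-bit parameters force $d^2b\ge c\eps^{-(p+r)}$. Our lower bounds use worst-case systems and inputs. In particular, they do not apply to the FitzHugh--Nagumo benchmark of \citet{lem}, which is polynomial and whose fast dynamics is not contracting.

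\appendix
\newpage
\begin{center}
{\bf Supplementary Material for:}\\
Width Bounds for Long Expressive Memory on the Slow Time Scale
\end{center}

\section{Building blocks for the upper bounds}
\subsection{Programming a LEM}
A \emph{circuit} is a finite family of scalar variables, each of type $z$ or $y$. A variable $X$ has an initial value $X_0$, a \emph{rate} $\gamma\in(0,1]$ and a \emph{rule} $F_X$. The defaults are $X_0=0$ and $\gamma=1$. At step $n$, the rule of a $z$-variable is evaluated on $u_n$ and the $y$-variables at time $n-1$. The rule of a $y$-variable is evaluated on the $z$-variables at time $n$. Each rule is a linear combination of terms
\[
1,\qquad\tanh\ell,\qquad e^{\ell},\qquad\sech^2\ell,\qquad\ell_1\cdots\ell_k\quad(1\le k\le s+1),
\]
where $\ell,\ell_i$ are affine forms. These terms have cost $1,1,1,2,2^k$ respectively. The \emph{cost} of the circuit is the number of variables plus the cost of all terms.

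\begin{lemma}
\label{lem:compile}
Let $R\ge2$ bound the cost, the coefficients and the initial values of a circuit, and let $\delta\ge1/R$. There is an $R^C$-bounded LEM, of width at most the cost, in which every variable is an affine function of $z_n$ or $y_n$ according to its type. This function has coefficients at most $R^C$ and is linear if $X_0=0$. Moreover,
\begin{equation}
\label{eq:run}
X_n=(1-\gamma)X_{n-1}+\gamma\,(F_X+e_{X,n}),\qquad|e_{X,n}|\le\delta,
\end{equation}
at every step at which the factors of the products in $F_X$ satisfy $|\ell_i|\le R$ and the exponents satisfy $\ell\le1$. The LEM depends continuously on the initial values, and a rate $\gamma<1$ enters only through gate biases $\sg^{-1}(\gamma)$.
\end{lemma}
\begin{proof}
For small $\mu>0$, replace $\sech^2\ell$ by $(\tanh(\ell+\mu)-\tanh\ell)/\mu$, and $e^\ell$ by $\mu^{-1}\sg(\ell+\log\mu)=e^\ell/(1+\mu e^\ell)$. Both errors are $O(\mu)$. As in \citet{lin}, choose $b$ with $\tanh^{(k)}(b)\ne0$ and replace $\ell_1\cdots\ell_k$ by
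\[
\frac1{(2\mu)^k\tanh^{(k)}(b)}\sum_{\chi\in\{\pm1\}^k}\chi_1\cdots\chi_k\tanh\Big(b+\mu\sum_i\chi_i\ell_i\Big).
\]
By Taylor's formula the error is $O(\mu R^{k+1})$. With $\mu=R^{-C}$ we obtain a function $\tilde F_X$ within $\delta/2$ of $F_X$. Collecting all constants into a multiple of $\tanh1$, we write $\tilde F_X-X_0=\sum_iw_i\tanh\ell'_i$.

Take $\Dt=1$ and $W_{1,2}=0$, $V_{1,2}=0$. Give each summand a hidden unit $h^i$ with gate $\gamma$ and pre-activation $\ell_i'$, and set $X=X_0+\sum_iw_ih^i$. Each $\ell'_i$ is then affine in the hidden units of the other type and the input, as \eqref{eq:lem} requires, and $X_n=(1-\gamma)X_{n-1}+\gamma\tilde F_X$. For $\gamma=1$ use the gate $1-\mu'$. As all hidden units lie in $[-1,1]$, this adds an error of at most $2\mu'\sum_i|w_i|$, which is below $\delta/2$ for a $\mu'$ depending only on $R$ and $s$.
\end{proof}
We call $F_X+e_{X,n}$ the \emph{drive} of $X$. In each application below, the factors $\ell_i$ have bounds that do not depend on $\delta\le1$. We can therefore choose $\delta$ first and then $R$.

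\begin{lemma}[Tapes]
\label{lem:tape}
Let $\delta\le1/10$, $\gamma\in(0,1]$ and $\chi_1,\chi_2,\ldots\in\{\pm1\}$. There is a circuit without inputs, of absolutely bounded cost and with coefficients $O(\log(1/\delta))$, in which a $y$-variable with rate $\gamma$ and initial value $0$ has drive within $2\delta$ of $\chi_n$ at every step $n$.
\end{lemma}
\begin{proof}
Use a $y$-variable $x$ with rule $x'$, and $z$-variables $x'$ and $x''$ with rules $6x-9\tanh(3x)$ and $x$. If $1\le|x_{n-1}|\le2$, then
\begin{equation}
\label{eq:shift}
|x_n-(6x_{n-1}-9\sgn x_{n-1})|<1 .
\end{equation}
Each $x_n$ is a continuous function of $x_0$. We construct nested compact intervals $I_n$ of initial values that $x_n$ maps onto $\chi_{n+1}[1,2]$. Start with $I_0=\chi_1[1,2]$. By \eqref{eq:shift}, $x_{n+1}$ takes on $I_n$ a value below $-2$ and a value above $2$. It therefore maps some compact subinterval $I_{n+1}$ onto $\chi_{n+2}[1,2]$. For $x_0\in\bigcap_nI_n$ we have $\chi_nx''_n\ge0.9$ for all $n\ge1$. The required variable has rule $\tanh(x''\log(2/\delta))$.
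\end{proof}

\subsection{Evaluating functions of a slow variable}
\begin{lemma}
\label{lem:lookup}
Let $\eta$ be small and $\delta\le\eta^{p+4}$. Let $M$ functions $a:\R^p\to[-2,2]$ be given, each $2$-Lipschitz. There is a number $\nu\ge c\eta^{4p+5}/\log^3(M/\eta)$ with the following property. To any $y$-variables $\hat\psi\in\R^p$ one can attach a circuit that has a $z$-variable $\hat a$ for each $a$, such that
\[
|\hat a_n-a(\hat\psi_{n-1})|\le\eta
\]
whenever $\hat\psi_0=0$, and $|\hat\psi_i|\le3$ and $|\hat\psi_i-\hat\psi_{i-1}|\le\nu$ for $1\le i<n$. Its cost is at most an absolute constant times $p+M$, and its coefficients are at most $\eta^{-C}\log(1/\delta)$.
\end{lemma}
\begin{proof}
Implied constants depend only on $p$. We prove the error bound $O(w)$ and take $w=c\eta$, so that $\delta\le w^{p+3}$.

\emph{Sampling.} Put $\Gamma(x)=\exp(-\|x\|_2^2/w^2)$ and $A=2\cdot8^p/\int\Gamma\asymp w^{-p}$. The function $\Gamma$ is $O(1/w)$-Lipschitz. Let $\vartheta$ be uniform in $[-4,4]^p$, and for each $a$ let $\chi^a$ be a random sign with conditional mean $a(\vartheta)/2$. For $|\psi|\le3$,
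\[
\mathbb E\,[A\chi^a\Gamma(\psi-\vartheta)]=\frac1{\int\Gamma}\int_{[-4,4]^p}a(\vartheta)\Gamma(\psi-\vartheta)\,d\vartheta=a(\psi)+O(w).
\]
Apply Hoeffding's inequality and a union bound over the $M$ functions and a $w^{p+2}$-net of $[-3,3]^p$. This gives $T=O(w^{-2p-2}\log(M/w))$ samples with
\begin{equation}
\label{eq:sample}
\bar a(\psi):=\frac AT\sum_{j=1}^T\chi^a_j\,\Gamma(\psi-\vartheta_j)=a(\psi)+O(w)\qquad\text{for all $a$ and all }|\psi|\le3.
\end{equation}
Extend the samples $T$-periodically in $j$.

\emph{The circuit.} Let $L=\lceil(p+3)\log_2(1/w)\rceil$. The sums $\sum_{i=1}^L\pm2^{-i}$ are $2^{-L}$-dense in $[-1,1]$. Hence $p$ tapes of rate $1/2$, multiplied by $4$, give a bounded vector $\hat\vartheta$ with
\[
\hat\vartheta_{jL}=\vartheta_j+O(w^{p+3})\qquad(j\ge1).
\]
For each $a$, the mean of two tapes of rate $1$ gives a signal $\hat\chi^a_n$ that equals $\chi_j^a+O(\delta)$ if $n=jL+1$ with $j\ge1$, and is $O(\delta)$ otherwise. Add a $z$-variable $Q$ with rule $\|\hat\psi-\hat\vartheta\|_2^2/w^2$ and a $y$-variable $\hat\Gamma$ with rule $e^{-Q}$. Finally, let $\hat a$ have initial value $a(0)$, rule $AL\hat\chi^a\hat\Gamma$ and rate $\kappa$. We set
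\[
\kappa=\frac{w}{ATL},\qquad\nu=\frac{\kappa w^2}{AL}.
\]
The claims on $\nu$, the cost and the coefficients follow.

\emph{The error.} Fix $n$ and put $\psi=\hat\psi_{n-1}$. Let $v_i^*=AL\chi_j^a\Gamma(\psi-\vartheta_j)$ if $i=jL+2$ with $j\ge1$, and $v_i^*=0$ otherwise. Since $\hat\Gamma_{i-1}=\Gamma(\hat\psi_{i-2}-\hat\vartheta_{i-2})+O(\delta)$ for $2\le i\le n$, the drive $v_i$ of $\hat a$ satisfies
\[
v_i-v_i^*=O\big(w+ALw^{-1}\nu\,(n-i+1)\big)\qquad(1\le i\le n).
\]
With $\pi_i=\kappa(1-\kappa)^{n-i}$, equation \eqref{eq:run} gives
\[
\hat a_n-a(\psi)=(1-\kappa)^n\big(a(0)-a(\psi)\big)+\sum_{i=1}^n\pi_i(v_i-v_i^*)+\sum_{i=1}^n\pi_i\big(v_i^*-\bar a(\psi)\big)+\sum_{i=1}^n\pi_i\big(\bar a(\psi)-a(\psi)\big).
\]
The first term is at most $2\nu n(1-\kappa)^n\le2\nu/\kappa=O(w)$ in modulus. The second is $O(w)$, because $\sum_i\pi_i(n-i+1)\le1/\kappa$. From $i=3$ on, $v_i^*$ has period $TL$ and mean $\bar a(\psi)$, so the sums of $v_i^*-\bar a(\psi)$ over intervals are $O(ATL)$. As $\pi_i$ is increasing and at most $\kappa$, summation by parts bounds the third term by $O(\kappa ATL)=O(w)$. The fourth is $O(w)$ by \eqref{eq:sample}.
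\end{proof}

\subsection{Propagation of errors}
Define $F=(F^\phi,F^\psi)=(f,\,g+\psi)$, and extend it to $\R^s$ by clipping every argument to $[-1,1]$. Then $|F|\le2$, and $F$ is $2$-Lipschitz in $\psi$ and in $\xi=(\phi,u)\in\R^r$. Our circuits contain $y$-variables $\hat\phi$ of rate $1$ and $\hat\psi$ of rate $\tau$, which start at $0$ and form the output. Their joint drive $\hat F_n$ will satisfy
\begin{equation}
\label{eq:drive}
|\hat F_n-F(\hat\phi_{n-1},\hat\psi_{n-1},u_n)|\le\zeta\le1 .
\end{equation}
If \eqref{eq:drive} holds up to step $n$, then $|\hat F_i|\le3$ for $i\le n$, and hence
\begin{equation}
\label{eq:apriori}
|\hat\phi_n|\le3,\qquad|\hat\psi_n|\le3,\qquad|\hat\psi_n-\hat\psi_{n-1}|\le6\tau .
\end{equation}

\begin{lemma}
\label{lem:stab}
Suppose that \eqref{eq:drive} holds for all $n\le N$. Then the tracking error is at most $C_\rho\zeta$ if $\rho<1$, where $C_\rho$ depends only on $\rho$, and at most $e^{3/\sqrt\tau}\zeta$ if $\rho=1$.
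\end{lemma}
\begin{proof}
The true slow variable satisfies $\psi_n=(1-\tau)\psi_{n-1}+\tau F^\psi$. Thus $E_n=|\hat\phi_n-\phi_n|$ and $E'_n=|\hat\psi_n-\psi_n|$ obey
\[
E_n\le\rho E_{n-1}+E'_{n-1}+\zeta,\qquad E'_n\le(1+\tau)E'_{n-1}+\tau E_{n-1}+\tau\zeta .
\]
Let $\lambda=\tau/(1-\rho)$ if $\rho<1$, and $\lambda=\sqrt\tau$ if $\rho=1$. In both cases $\tau+\lambda\rho\le\lambda(1+\tau+\lambda)$. Hence $E'_n+\lambda E_n+\zeta$ grows by a factor of at most $1+\tau+\lambda$ per step, and stays below $\zeta e^{1+\lambda/\tau}$. This settles $\rho=1$. For $\rho<1$ use in addition $E_n\le(\max_iE'_i+\zeta)/(1-\rho)$.
\end{proof}

\section{Supplement to the rigorous analysis of the width}
\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}
Both parts use one partition of unity. For integers $1\le H\le J$ put $S_j(x)=\sg(J(x-j/H))$ for $-3H<j\le3H$, together with $S_{-3H}=1$ and $S_{3H+1}=0$. Let $\beta_j=S_j-S_{j+1}$ for $|j|\le3H$. If $Z$ is a standard logistic random variable, then $(\beta_j(x))_j$ is the law of $\lfloor H(x+Z/J)\rfloor$ clipped to $[-3H,3H]$. For $|x|\le3$, this random index $j$ satisfies
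\begin{equation}
\label{eq:pu}
|j/H-x|\le1/H+|Z|/J .
\end{equation}
For a multi-index $b$ and a vector $x$ we write $\beta_b(x)=\prod_l\beta_{b_l}(x_l)$.

\begin{proof}[Proof of (b)]
Take $H=J$ large. For $b\in\{-3J,\ldots,3J\}^r$ let $a_b(\psi)$ be the value of $F$ at $\psi$ and $\xi=b/J$. Since $\mathbb E|Z|<2$, \eqref{eq:pu} gives
\[
\Big|F(\phi,\psi,u)-\sum_ba_b(\psi)\beta_b(\xi)\Big|\le6r/J\qquad(|\xi|\le3).
\]
Apply Lemma~\ref{lem:lookup}, with $\eta=1/J$, to the $M=(p+q)(6J+1)^r$ components of the $a_b$. Add $z$-variables with rules $S_j(\xi_l)$, evaluated at $\xi=(\hat\phi_{n-1},u_n)$. Give $(\hat\phi,\hat\psi)$ the rule $\sum_b\hat a_b\beta_b$. Each of its terms is a product of $r+1$ affine forms in the $z$-variables, so the total cost is at most $p\,J^r$ times a constant depending on $r$.

Let $\delta=J^{-C}$ be so small that the errors \eqref{eq:run} of $S_j(\xi_l)$, $\hat\phi$ and $\hat\psi$ contribute at most $1/J$ to $\hat F_n$. Suppose that $6\tau\le\nu$. If \eqref{eq:drive} holds before step $n$, then \eqref{eq:apriori} verifies the hypotheses of Lemma~\ref{lem:lookup}. Hence \eqref{eq:drive} holds at step $n$ with $\zeta=(6r+2)/J$, and by induction at every step.

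Choose $J=\lceil(6r+2)C_\rho/\eps\rceil$ and apply Lemma~\ref{lem:stab}. Then $\nu\ge c\eps^{4p+5}/\log^3(1/\eps)$, so $6\tau\le\nu$ holds for $\tau\le\eps^{4p+6}$ and small $\eps$. Lemma~\ref{lem:compile} applies with $R=\eps^{-C}$, and $\tau$ occurs only as the rate of $\hat\psi$.
\end{proof}

\begin{proof}[Proof of (a)]
For every large $J$ and every $\rho\le1$, we achieve \eqref{eq:drive} with $\zeta=O(1/J)$ at cost $O(J^{s/2}\log J)$. Write the argument of $F$ as $x=(x_1,x')\in\R\times\R^{s-1}$. By \eqref{eq:apriori}, only $|x|\le3$ matters. Put
\[
H=\lceil J^{s/(2s-2)}\rceil,\qquad\lambda=H/(3J).
\]
Since $s\ge3$, we have $J/H\ge J^{1/4}/2$.

\emph{Smoothing.} Modify $F$ for $|x_1|>3$ so that it is $2\pi$-periodic in $x_1$, bounded by $2$ and $O(1)$-Lipschitz. Let $F_k(x')$ be its Fourier coefficients in $x_1$. Let $\Phi$ be a Schwartz function on $\R$ with integral $1$ whose Fourier transform $\hat\Phi$ is supported in $[-1,1]$. Let $\mathcal T$ denote convolution with $J\Phi(J\,\cdot)$ in each coordinate of $x'$. Convolving in $x_1$ as well, we get
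\[
F(x)=\sum_{|k|\le J}\hat\Phi(k/J)\,e^{ikx_1}\,\mathcal TF_k(x')+O(1/J).
\]

\emph{Local ridge expansions.} Fix $b\in\{-3H,\ldots,3H\}^{s-1}$. For each $k$, restrict $F_k$ to the cube with centre $b/H$ and side $2\pi/(\lambda(k+2J))\ge2\pi/H$, and extend it periodically. For $|x'-b/H|\le2/H$, this alters $F_k$ only at distance more than $1/H$ from $x'$. By the decay of $\Phi$, it changes $\mathcal TF_k(x')$ by $O(J^{-2})$. The operator $\mathcal T$ maps the periodic extension to a trigonometric polynomial with bounded coefficients and frequencies $\lambda(k+2J)j$, where $j\in\mathbb Z^{s-1}$ and $|j|\le1/\lambda$. Therefore, for $|x'-b/H|\le2/H$,
\[
F(x)=e^{-2iJx_1}P_b(x)+O(1/J),\qquad
P_b(x)=\sum_{|j|\le1/\lambda}\ \sum_{|k|\le J}c_{b,j,k}\,e^{i(k+2J)(x_1+\lambda j\cdot x')},
\]
with $c_{b,j,k}=O(1)$. In particular $P_b=O(J^s)$ everywhere. By \eqref{eq:pu}, the indices $b$ with $|x'-b/H|>2/H$ have total weight $O(e^{-J/H})$. Hence
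\begin{equation}
\label{eq:static}
F(x)=\operatorname{Re}\sum_b\beta_b(x')\,e^{-2iJx_1}P_b(x)+O(1/J)\qquad(|x|\le3).
\end{equation}

\emph{A shared first layer.} The Fourier transform of $\sech^2$ is $K(\omega)=\pi\omega/\sinh(\pi\omega/2)$. Poisson summation gives
\[
h\sum_{n\in\mathbb Z}e^{i\omega nh}\sech^2(t-nh)=\sum_{l\in\mathbb Z}K(\omega+2\pi l/h)\,e^{i(\omega+2\pi l/h)t}.
\]
Take $h=1/(C\log J)$, $|\omega|\le3$ and $|t|\le3sJ$. Then $K(\omega)\ge c$, while the terms with $l\ne0$ and those with $|nh|>4sJ$ sum to $O(J^{-s-1})$. Thus $e^{i\omega t}$ is within $O(J^{-s-1})$ of a linear combination, with bounded coefficients, of $O(J\log J)$ functions $\sech^2(t-nh)$ that do not depend on $\omega$.

Introduce a $z$-variable for each function $\sech^2(J(x_1+\lambda j\cdot x')-nh)$ and for each sigmoid occurring in the $\beta_b$. There are $O((J/H)^{s-1}J\log J+H)=O(J^{s/2}\log J)$ of them. Linear forms in these functions approximate $e^{-2iJx_1}$ within $O(J^{-s-1})$, and every $P_b$ within $O(1/J)$. Substituting them into \eqref{eq:static} gives a rule for $(\hat\phi,\hat\psi)$ that consists of $O(H^{s-1})=O(J^{s/2})$ products of $s+1$ real affine forms. All coefficients and factors are at most $J^C$. With $\delta$ a sufficiently high power of $1/J$, \eqref{eq:drive} follows by induction, with $\zeta=O(1/J)$. For $\rho<1$, take $J\asymp1/\eps$ and apply Lemmas~\ref{lem:compile} and~\ref{lem:stab}.
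\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
The following device is used here and in \S\ref{app:stream}. Let $v$ be the first coordinate of $u$, let $\lambda=\rho/2$, and set
\[
f^0(\phi,u)=\lambda\,(v,\phi^1,\ldots,\phi^{q-1}),\qquad\Omega=[-\lambda^q,0]^q\times[1/2,1]^m\subset\R^r .
\]
The \emph{probe} of $\xi=(\phi,u)\in\Omega$ is a word of $q+1$ inputs. The first $q$ have first coordinates $\phi^q/\lambda^q,\ldots,\phi^1/\lambda\in[-1,0]$ and all other coordinates zero. The last input is $u$. The probe is linear in $\xi$. Under $f^0$, its first $q$ inputs bring the fast state to $\phi$ from any starting point.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\emph{The systems.} Let $g^l$ be the tent function of $v$ with slopes $\pm1$ and support $[(l-1)/(2p),l/(2p)]$, for $1\le l\le p$. Then $g$ vanishes during probes. We have $N\ge4(p+q+1)$ and $N\tau\ge1/2$. Using $\lfloor N/(2p)\rfloor$ inputs per coordinate, we can therefore steer $\psi$ exactly to any point of $\Omega'=[0,1/(32p^2)]^p$, and still have time for a probe.

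Let $\eta=3\eps/\lambda<1/2$. Choose $2\eta$-separated points $\xi_1,\ldots,\xi_K\in\Omega$ and $\psi^{(1)},\ldots,\psi^{(M)}\in\Omega'$, with $K\asymp\eps^{-r}$ and $M\asymp\eps^{-p}$. For $\chi\in\{\pm1\}^{K\times M}$, define $f$ by adding
\[
\lambda\sum_{i,j}\chi_{ij}\big(\eta-|(\xi,\psi)-(\xi_i,\psi^{(j)})|\big)_+
\]
to the first coordinate of $f^0$. The bumps have disjoint interiors, so this function is $\lambda$-Lipschitz and $(f,g)\in\cS_\rho$. It vanishes for $v\le0$. After steering to $\psi^{(j)}$ and applying the probe of $\xi_i$, the first fast coordinate is therefore $\lambda v+3\eps\chi_{ij}$. These input words do not depend on $\chi$, and any approximation within $2\eps$ reveals $\chi_{ij}$.

\emph{Rounding.} Suppose that each of the $2^{KM}$ systems is tracked by a $B$-bounded LEM of width $d$. We may assume $d\le\eps^{-s}$. As the gates lie in $[0,1]$, all hidden states stay in $[-1,1]$. Clipping the gate biases to $\pm(B(d+m)+\log(1/\delta))$ changes each gate by at most $\delta$. Then round the $O(d^2)$ parameters, including $\Dt$, and a starting state, to a grid of mesh $\delta$ within their ranges. One step turns a discrepancy $E$ between the states into at most $(CdB)^2(E+\delta)$. With $\delta=\eps(CdB)^{-2L-1}$ and a larger $C$, the outputs over $L$ steps thus change by at most $\eps$. Each rounded number is described by $O(L\Lambda)$ bits.

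\emph{Counting.} Take $L=q+1$. The matrix $\chi$ is determined by the rounded parameters and the $M$ rounded hidden states at the ends of the steering words. Hence $KM\le C(d^2+Md)\Lambda$, which is the first bound in \eqref{eq:lower}. Now take $L=N$ and start from the zero state. The rounded parameters alone determine $\chi$. Hence $KM\le Cd^2N\Lambda$, which is the second bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:stream}}
\label{app:stream}
We need one topological lemma and one counting lemma.

Let $D\ge2$ and $k=12D$. A \emph{face} is a subset $Q$ of $[-1,1]^k$ obtained by leaving $D$ coordinates free, fixing $2D$ others to signs $\pm1$, and setting the rest to zero. It is a $D$-dimensional cube, and there are at most $4^k$ faces. A vector $\chi\in\{\pm1\}^k$ \emph{agrees} with $Q$ if it has the same $2D$ signs. In that case
\begin{equation}
\label{eq:agree}
\langle\chi,t\rangle\ge2D-D=D\qquad\text{for all }t\in Q .
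\end{equation}

\begin{lemma}
\label{lem:bu}
Let $G:[-1,1]^k\to\R^D$ be continuous and odd, with no zero on the boundary of any face. Call a face $Q$ \emph{essential} if $G|_{\partial Q}$ is not null-homotopic in $\R^D\setminus\{0\}$. Then every essential face contains a zero of $G$, and at most $2^{0.82k}$ sign vectors agree with no essential face.
\end{lemma}
\begin{proof}
The first claim holds because $Q$ is contractible. For the second, fix a set $I$ of $3D$ coordinates. The faces contained in $[-1,1]^I$ form the $D$-skeleton $X$ of that cube. Suppose that none of them is essential. In each antipodal pair of faces, extend $G|_{\partial Q}$ without zeros over one face $Q$, and by oddness over $-Q$. This gives a continuous odd map $X\to\R^D\setminus\{0\}$.

There is also a continuous odd map from the unit sphere $\mathbb S^D\subset\R^{D+1}$ to $X$, as in \citet{hobby}. Given $x\in\mathbb S^D$, cut $[0,3D]$ into consecutive intervals of lengths $3Dx_j^2$, and take the step function with value $\sgn x_j$ on the $j$th interval. Record its integrals over the $3D$ unit intervals. As there are at most $D$ cuts, all but $D$ of these integrals are $\pm1$.

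The composition is a continuous odd map $\mathbb S^D\to\R^D$ without zeros, contrary to the Borsuk--Ulam theorem. So $[-1,1]^I$ contains an essential face. The family of sign vectors that agree with no essential face therefore misses a sign pattern on every set $I$ of size $3D=k/4$. By the Sauer--Shelah lemma \citep{sauer}, it has at most $\sum_{i<k/4}\binom ki\le2^{0.82k}$ elements.
\end{proof}

We say that a map of $x\in\R^n$ has \emph{complexity} at most $S$ if its components are polynomials of degree at most $S$ in $x$ and functions $\sigma_1,\ldots,\sigma_S$, where each $\sigma_j$ is the hyperbolic tangent of a polynomial of degree at most $S$ in $x,\sigma_1,\ldots,\sigma_{j-1}$. By induction, each partial derivative of $\sigma_j$ is a polynomial of degree at most $j(S+1)$ in $x,\sigma_1,\ldots,\sigma_j$. Thus the $\sigma_j$ form a Pfaffian chain of length $S$ and degree at most $S(S+1)$.

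A run of \eqref{eq:lem} over $L$ steps evaluates $4dL$ hyperbolic tangents. Its states are polynomials of degree at most $2L+1$ in their values, $\Dt$ and the starting state. Hence the final state and the output have complexity at most $4dL$, as functions of the parameters, the starting state and the inputs.

We use two published facts. Here $b_j$ is the $j$th Betti number and $b=\sum_jb_j$.
\begin{enumerate}
\item[(F1)] \citetext{\citealp{khovanskii}; \citealp[Theorem 2.3]{zell}}. Let a compact set $V\subset\R^n$ be the common zero set of polynomials of degree at most $\beta$ in $x$ and in a Pfaffian chain on $\R^n$ of length $l$ and degree $\alpha$. Then $b(V)\le2^{l(l-1)/2}(Cn(\alpha+\beta))^{n+l}$, with $C$ absolute.
\item[(F2)] \citetext{\citealp{gvz}; \citealp[Theorem 3.1]{zell}}. Let $X$ be a finite union of such sets, and let $Y$ be its image under a coordinate projection. Let $X^{[i]}$ be the set of $i$-tuples of points of $X$ with the same image. Then $b_l(Y)\le\sum_{i=1}^{l+1}b_{l+1-i}(X^{[i]})$.
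\end{enumerate}

\begin{lemma}
\label{lem:chambers}
Let $P,S\ge2$ and $0\le a\le S$. Let $G_1,\ldots,G_M$ be vector-valued maps on $\R^P\times\R^a$ of complexity at most $S$. For an open Euclidean ball $\mathbb B\subset\R^P$ centred at $0$, put
\[
Y=\{\theta\in\overline{\mathbb B}:\ G_i(\theta,t)=0\text{ for some $i$ and some }t\in[-1,1]^a\}.
\]
Then $\mathbb B\setminus Y$ has at most $(M+1)^P\exp(C(PS)^2)$ connected components, with $C$ absolute.
\end{lemma}
\begin{proof}
Let $R$ be the radius of $\mathbb B$. Let $X_i$ be the compact set of $(\theta,t,w)$ defined by
\[
G_i(\theta,t)=0,\qquad\|\theta\|_2^2+w_0^2=R^2,\qquad t_j^2+w_j^2=1\quad(1\le j\le a),
\]
and let $X_0=\partial\mathbb B\times\{0\}$. Form their disjoint union $X$, using one more coordinate for the label $i$. It projects onto $Y'=Y\cup\partial\mathbb B$, which is compact and subanalytic, hence triangulable. By Alexander duality, $\R^P\setminus Y'$ has $b_{P-1}(Y')+1$ components. These include the components of $\mathbb B\setminus Y$.

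For $i\le P$, the set $X^{[i]}$ is a disjoint union of $(M+1)^i$ compact sets. Each is homeomorphic to a set as in (F1), with $n\le4PS$, $l\le PS$, $\alpha\le S(S+1)$ and $\beta\le S$. Each therefore has total Betti number at most $\exp(C(PS)^2)$. Now apply (F2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stream}]
Let $d=\lfloor c_0\eps^{-r/8}\rfloor$ for a small constant $c_0$, and put
\[
D=2d,\qquad k=12D,\qquad L=k(q+1),\qquad\eta=50(q+1)\eps .
\]
For $\tau\le\eps^{r/8}$ we have $L\le N$. It suffices to find a system for which width $d$ fails for all such $\tau$.

\emph{Step 1: the systems.} In $\Omega$ choose $K\asymp\eps^{-r}$ cubes of radius $2\eta$ with disjoint interiors, where $K$ is a multiple of $k$. Split them into blocks of $k$, and let $\xi_{b,i}$ be the centre of cube $i$ in block $b$. Fix a coordinate vector $\mathbf e\in\R^r$. Let $w_{b,i}(\xi)$ be the number $\langle\mathbf e,\xi-\xi_{b,i}\rangle$ clipped to $\pm(2\eta-|\xi-\xi_{b,i}|)_+$. This function is $1$-Lipschitz, is supported in its cube, and satisfies $w_{b,i}(\xi_{b,i}+\eta t\mathbf e)=\eta t$ for $|t|\le1$. For $\chi=(\chi_b)_b\in\{\pm1\}^K$ consider the system in $\cS_\rho$ given by
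\[
f=f^0,\qquad g^1=\sum_{b,i}\chi_{b,i}\,w_{b,i}(\phi,u),\qquad g^2=\dots=g^p=0 .
\]
For $t\in[-1,1]^k$, let $U_b(t)$ be the word of length $L$ formed by the probes of $\xi_{b,i}+\eta t_i\mathbf e$, for $1\le i\le k$. Since $g$ vanishes for $v\le0$, this word increases $\psi^1$ by exactly $\tau\eta\langle\chi_b,t\rangle$, whatever preceded it.

Let $\theta\in\R^P$, with $P=O(d^2)$, list the parameters of a LEM of width $d$ together with a starting state in $\R^D$. Define
\[
G_b(\theta,t)=(\text{hidden state after }U_b(t))-(\text{hidden state after }U_b(-t))\in\R^D .
\]
This map is odd in $t$ and has complexity at most $S=8dL=O(d^2)$. It involves neither $\chi$ nor $\tau$. Call $\chi$ \emph{admissible} if there is a $\theta$ such that
\begin{equation}
\label{eq:adm}
G_b(\theta,t)\ne0\qquad\text{for all $b$ and all $t\in[-1,1]^k$ with }\langle\chi_b,t\rangle\ge D .
\end{equation}

\emph{Step 2: an inadmissible $\chi$ defeats every LEM.} Fix such a $\chi$, a LEM of width $d$, and $\tau$. From every hidden state there are $b$ and $t$, with $\langle\chi_b,t\rangle\ge D$, such that $U_b(t)$ and $U_b(-t)$ lead to the same hidden state. Starting from zero, repeatedly append $U_b(t)$ to one input sequence and $U_b(-t)$ to another. Do this $\lfloor N/L\rfloor\ge N/(2L)$ times, and pad both sequences with zeros. They end in the same hidden state, but their values of $\psi^1_N$ differ by at least
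\[
\frac N{2L}\cdot2\tau\eta D=\frac{N\tau\eta}{12(q+1)}\ge\frac{\eta}{24(q+1)}>2\eps .
\]
No decoder is within $\eps$ on both.

\emph{Step 3: some $\chi$ is inadmissible.} For each admissible $\chi$ fix a vector $\theta_\chi$ satisfying \eqref{eq:adm}. There are finitely many of them. By compactness there is a $\delta>0$ such that $|G_b(\theta_\chi,t)|>\delta$ whenever $\langle\chi_b,t\rangle\ge D$.

Choose a $D\times k$ matrix $A$, with $|At|\le\delta$ on $[-1,1]^k$, such that the odd maps
\[
\tilde G_b(\theta,t)=G_b(\theta,t)+At
\]
have no zero on the boundary of any face when $\theta$ is one of the $\theta_\chi$. Almost every small $A$ has this property. Indeed, the boundary of a face consists of $2D$ cubes of dimension $D-1$, and on each of them some coordinate $t_i$ is constantly $1$ or $-1$. Given the other columns of $A$, the values of column $i$ that produce a zero form a smooth image of that cube, which is a null set in $\R^D$.

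Apply Lemma~\ref{lem:chambers} to the restrictions of the $\tilde G_b$ to these $(D-1)$-dimensional cubes, with a ball $\mathbb B$ containing all $\theta_\chi$. There are at most $K4^k$ restrictions. All $\theta_\chi$ lie in the open set $\mathbb B\setminus Y$, which has at most $\exp(C(d^8+d^2\log K))$ components. A path in a component gives homotopies of the maps $\tilde G_b(\theta,\cdot)|_{\partial Q}$ in $\R^D\setminus\{0\}$. So, for each block, the set of essential faces is constant on each component.

If $\chi$ is admissible, then $\chi_b$ agrees with no essential face of $\tilde G_b(\theta_\chi,\cdot)$. Otherwise that face would contain a point $t$ with $|G_b(\theta_\chi,t)|=|At|\le\delta$, and with $\langle\chi_b,t\rangle\ge D$ by \eqref{eq:agree}. By Lemma~\ref{lem:bu}, applied to each of the $K/k$ blocks, a component contains $\theta_\chi$ for at most $2^{0.82K}$ vectors $\chi$. The number of admissible vectors is therefore at most
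\[
2^{0.82K}\exp\big(C(d^8+d^2\log K)\big).
\]
Since $d^8\le c_0^8\eps^{-r}$ and $K\asymp\eps^{-r}$, this is less than $2^K$ when $c_0$ and $\eps$ are small.
\end{proof}

\begin{remark}
The proof uses only that the model has $O(d)$ states and $O(d^2)$ parameters, and that $L$ steps have complexity $O(dL)$. It therefore applies to tanh RNNs, GRUs and LSTMs as well. With the fast variables deleted, it gives the lower bound $c\eps^{-m/8}$ for approximating the mean $\frac1N\sum_nh(u_n)$ of a suitable $1$-Lipschitz function $h$, for all $N\ge\eps^{-m/8}$. A continuum of inputs is essential. On a finite alphabet, one unit with a gate close to $1$ encodes the whole sequence injectively, which is enough for an arbitrary decoder.
\end{remark}

\subsection{Proof of Proposition \ref{prop:neutral}}
\label{app:neutral}
\begin{proof}
For the upper bound, use the circuit from the proof of Proposition~\ref{prop:upper}(a) with $J=\lceil Ce^{3/\sqrt\tau}/\eps\rceil$, and apply Lemma~\ref{lem:stab}.

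For the lower bound we use only the first coordinates of $\phi$, $\psi$ and $u$, and set the other components of $f$ and $g$ to zero. For each $j\ge1$, cut $[2^{-j},2^{-j+1}]$ into $2^j$ equal intervals. On each of them let $h$ be a tent of height $\pm4^{-j}/2$, with signs to be chosen. Let $h=0$ on $[-1,0]$. Then $h$ is $1$-Lipschitz. Let $f$ be $\phi+\psi+h(u)$ clipped to $[-1,1]$, and let $g=\phi$. This system lies in $\cS_1$.

Given a small $\tau$, put $j=\lfloor\sqrt N/10\rfloor$. Let $u_1$ be the centre of a tent of level $j$, and let all later inputs be zero. Suppose that the tent is positive. Then $\phi_n$ and $\psi_n$ are nonnegative and nondecreasing. Until clipping occurs, each step after the first multiplies $\phi_n\pm\psi_n/\sqrt\tau$ by $1\pm\sqrt\tau$. Hence
\[
\phi_n\ge\min\{1,\ 4^{-j-1}(1+\sqrt\tau)^{n-1}\}.
\]
It follows that $\phi_n=1$ for $n\ge\lfloor N/2\rfloor$, so that $\psi_N\ge N\tau/2>1/4$. By symmetry, a negative tent gives $\psi_N<-1/4$. A LEM with error at most $1/4$ therefore has nonzero outputs on these $2^j$ sequences, and their signs are those of the tents.

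For fixed $N$ and $d$, these outputs have complexity at most $4dN$ as functions of the $O(d^2)$ parameters, including $\cW$. By Lemma~\ref{lem:chambers} with $a=0$, they realize at most $\exp(C(d^6N^2+d^2j))$ vectors of nonzero signs. Take $d=\lfloor2^{j/7}\rfloor$ and sum over all $N<100(j+1)^2$. For large $j$ the total is less than $2^{2^j}$, so we can give level $j$ a sign vector that is not realized. Doing this for every large $j$ defines one function $h$. For all small $\tau$, the required width then exceeds $2^{j/7}\ge\exp(c\,\tau^{-1/2})$.
\end{proof}

\end{document}
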